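\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}

\title{Search for a Mobile Hider in a Cube \\ with Unreliable Locational Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Isaacs' Princess and Monster game, a unit speed Searcher looks for a moving Hider who cannot see her. Gal showed that, without information, she needs time proportional to the size of the region. Alpern and Lidbetter introduced unreliable directional signals into depth-first search for an immobile Hider on a tree. We give such signals to the Searcher in Isaacs' game, with no restriction on her route. The region is a cube of side $2L$ in dimension $d\ge2$, and the capture radius is $1$. Once per unit time she is told on which side of a hyperplane through her position the Hider lies. Errors are independent, and at distance $\rho$ the signal is correct with probability $(1+\eps(\rho))/2$, where $\eps$ is known and non-increasing.

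We show that, as $L\to\infty$, the value jumps from $L^{1+o(1)}$ to $L^{d-o(1)}$ at a critical rate of fading. If the Hider's maximum speed is positive but less than the Searcher's, the threshold is $\eps(\rho)^2=1/(\rho\sqrt{\log\rho})$, up to a factor $(\log\log\rho)^4$. If he is faster than she is, it is $\eps(\rho)^2=1/\rho$. When $\eps(\rho)$ has order $\rho^{-\alpha}$ with $\alpha>1/2$, the value has order $L^d$ for every fixed positive Hider speed, so the signals save at most a constant factor. Against an immobile Hider, the same signals reduce the value to order $L^{2\alpha}$ if $\alpha<d/2$, and to order $L^d/\log L$ if $\alpha=d/2$.
\end{abstract}

\section{Introduction}

Isaacs (1965) posed two search games in a dark region, one with an immobile Hider and one with a mobile Hider. The second is known as the Princess and Monster game. Gal (1979) solved both asymptotically. In a convex planar region of area $\mu$ with a small capture radius $r$, the values are about $\mu/(4r)$ and $\mu/(2r)$, provided the mobile Hider is not too slow. So when the Searcher has no information, mobility is worth a factor of two to the Hider.

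Alpern and Lidbetter (2023) pointed out that real targets give off odor, sound or radiation, and asked how the players should respond to such noisy information. They answered this for an immobile Hider on a binary tree, where a depth-first Searcher receives a signal of fixed accuracy $p$ at each branch node. Their motivating examples, such as a predator sensing its prey, have further features. The search takes place in open space, the signal fades with distance, and the target may move. A faint signal can still be valuable, because the Searcher can average many readings. But a moving target makes old readings obsolete. The purpose of this paper is to find how faint a signal can be and still be useful.

We study a large cube in dimension $d\ge 2$, with a Hider who does not observe the Searcher. The signals are binary and have independent errors, and their accuracy at distance $\rho$ is $p(\rho)=(1+\eps(\rho))/2$. For a mobile Hider we find a threshold. Above it, the Searcher captures him in little more than the time needed to cross the cube. Below it, she does little better than with no signals. For a Hider who is slower than the Searcher, the threshold is
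\[
\eps(\rho)=\rho^{-1/2}(\log\rho)^{-1/4},
\]
up to a power of $\log\log\rho$. It depends neither on the dimension nor on how slow he is. For a Hider who is faster than the Searcher, the logarithm disappears.

For an immobile Hider there is no jump. We find the value up to a constant factor for every power law $\eps(\rho)\asymp\rho^{-\alpha}$, and its exponent varies continuously with $\alpha$. In the presence of signals, mobility can therefore be worth a power of the size of the region.

\section{Literature Review}

For the classical theory of search games, see Alpern and Gal (2003). Lalley and Robbins (1988) gave another asymptotically optimal Searcher strategy for the Princess and Monster game. Unreliable directions to a fixed target on a network were studied by Boczkowski et al.\ (2021) and Alpern (2021), as well as by Alpern and Lidbetter (2023).

Search for a stationary source using a fading signal is the subject of the infotaxis heuristic of Vergassola et al.\ (2007), which was evaluated by Loisy and Eloy (2021). Hein and McKinley (2013) studied the effect of such signals on encounter rates between species. In these models the target is not an adversary.

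The closest work with a moving adversary concerns pursuit with imprecise measurements; see Rote (2003), Klein and Suri (2013) and Vander Hook and Isler (2014). There the errors are bounded and chosen adversarially, so a single reading restricts the target's position. In our model a single reading may say almost nothing. The constructions of Rote and of Klein and Suri use the fact that a deviation by an angle $u$ costs only about $u^2$ in forward speed, and so does ours. We know of no earlier determination of the growth of the value of the Princess and Monster game with fading signals.

Several of our tools come from other areas. Benjamini et al.\ (1998) constructed \emph{unpredictable paths} of bounded speed. H\"aggstr\"om and Mossel (1998) improved them using random drifts on many time scales, and Hoffman (1998) showed that their bound is best possible on the line. Arias-Castro et al.\ (2008) used such paths to show that a faint trail in a noisy lattice cannot be detected. Our Hider also combines many time scales, but he faces an observer who moves in response to what she sees. To control his speed we borrow the perpendicular corrugations of Nash (1954). Our Searcher relies on the fact that a Lipschitz path is nearly affine at most times and scales (Dorronsoro, 1985; Jones, 1990), and on the principle that bearings determine a uniformly moving target if the observer maneuvers (Nardone and Aidala, 1981). Section~\ref{sec:immobile} adapts the distilled sensing of Haupt et al.\ (2011). We prove the versions of these tools that we need.

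\section{Illustration of Main Results}

Let the region be a cube of side $2L$ in $\R^d$, let the Searcher have maximum speed $1$, and let the Hider have maximum speed $w$.

\begin{example}
Suppose $\eps(\rho)$ has order $(1+\rho)^{-\alpha}$. Table~\ref{tab} gives the order of the value, as proved in Theorems~\ref{thm:main}, \ref{thm:useless} and~\ref{thm:immobile}.

\begin{table}[h]
\centering
\caption{Order of the value as $L\to\infty$.}\label{tab}
\begin{tabular}{l|c|c|c}
 & $w=0$ & $0<w<1$ & $w>1$\\ \hline
$0\le\alpha<1/2$ & $L$ & $L^{1+o(1)}$ & $L^{1+o(1)}$\\
$\alpha=1/2$ & $L$ & $L^{1+o(1)}$ & not determined here\\
$1/2<\alpha<d/2$ & $L^{2\alpha}$ & $L^d$ & $L^d$\\
$\alpha=d/2$ & $L^d/\log L$ & $L^d$ & $L^d$\\
$\alpha>d/2$ & $L^d$ & $L^d$ & $L^d$
\end{tabular}
\end{table}

For instance, take $d=3$ and $\alpha=1$. The signals reduce the search time for stationary prey from order $L^3$ to order $L^2$. Prey that can move at any fixed positive speed restores the order $L^3$.
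\end{example}

\begin{example}
Let $0<w<1$ and $\eps(\rho)=\rho^{-1/2}(\log\rho)^{-b}$ for large $\rho$. The value is $L^{1+o(1)}$ if $b<1/4$, and $L^{d-o(1)}$ if $b>1/4$.

Informally, the reason is as follows. The Hider must be unpredictable on about $\log L$ time scales. Swerving by an angle $u$ on each of them costs about $u^2\log L$ in speed, so he can afford $u\approx(\log L)^{-1/2}$ and no more. The Searcher can then stay within distance $\rho$ of him for a time $\rho/u$ by extrapolating his course. She needs about $\eps(\rho)^{-2}$ signals to improve her estimate. The outcome depends on which of these two times is longer.
\end{example}

\section{Formal Description of the Model}

Fix $d\ge2$, a speed $w\ge0$ and a non-increasing function $\eps:[0,\infty)\to[0,1]$, all known to both players. Let $Q=[-L,L]^d$, with center $O$. The Hider chooses a $w$-Lipschitz trajectory $H:[0,\infty)\to Q$. He may randomize, but he learns nothing during play. The Searcher follows a $1$-Lipschitz trajectory $X$ in $Q$, starting at $O$.

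At each time $k=1,2,\ldots$ the Searcher \emph{asks} a unit vector $n_k$ and receives a signal $S_k\in\{-1,1\}$. Given the Hider's trajectory and the past, its mean is
\[
\eps(|H(k)-X(k)|)\,\sgn\langle n_k,H(k)-X(k)\rangle .
\]
The two half-spaces play the role of the two branches in Alpern and Lidbetter (2023). The Searcher's moves and questions may depend on earlier signals and on private randomness. The payoff to the Hider is the expectation of the capture time
\[
T=\inf\{t:|X(t)-H(t)|\le1\}.
\]

Each upper bound below comes from a Searcher strategy, and each lower bound from a mixed Hider strategy. All statements therefore hold for both the upper and the lower value, and we write $V$ for either. Asymptotic notation refers to $L\to\infty$, and we take $L$ to be large. The letters $c,C$ denote positive constants that do not depend on $L$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$, and $e_1,\ldots,e_d$ for the coordinate vectors.

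\begin{lemma}\label{lem:trivial}
For all $w$ and $\eps$, we have $L-1\le V\le CL^d$.
\end{lemma}

\begin{proof}
The Hider can stay in a corner. For the upper bound, the Searcher picks a uniformly random point on the face $x_1=-L$, arrives there at a predetermined time, and crosses $Q$ parallel to $e_1$. At some moment her first coordinate equals the Hider's, and the first such moment does not depend on the point she picked. So she captures him with probability at least $cL^{1-d}$ in time $O(L)$. She repeats this independently.
\end{proof}

\section{Solution of the Game}

\begin{definition}
The \emph{strength} of the signal at distance $\rho$ is $a(\rho)=\rho\,\eps(\rho)^2$.
\end{definition}

Roughly, this is the information received at distance $\rho$ during the time it takes to travel that distance. We can now state the main theorem.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] Let $0<w<1$. If $a(\rho)\sqrt{\log\rho}\to\infty$ as $\rho\to\infty$, then $V=L^{1+o(1)}$. If $a(\rho)\sqrt{\log\rho}\,(\log\log\rho)^4\to0$, then $V=L^{d-o(1)}$.
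\item[(ii)] Let $w>1$. If $a(\rho)\to\infty$, then $V=L^{1+o(1)}$. If $a(\rho)\to0$, then $V=L^{d-o(1)}$.
\end{enumerate}
The second statement of (i) and the first statement of (ii) also hold for $w=1$.
\end{theorem}

By Lemma~\ref{lem:trivial}, each statement requires only one inequality. We prove the upper bounds in Section~\ref{sec:searcher} and the lower bounds in Sections~\ref{sec:fast} to~\ref{sec:slow}.

\subsection{The Searcher's strategy}\label{sec:searcher}

We begin with two lemmas. For $f:\R\to\R^d$, let $2^j\beta_j(t)$ be the greatest distance, on the interval $[t-2^j,t]$, between $f$ and its \emph{chord}, the affine function that agrees with $f$ at the endpoints.

\begin{lemma}\label{lem:flat}
If $f$ is Lipschitz and $f'$ has bounded support, then $\sum_{j\in\Z}\int\beta_j(t)^2\,dt\le4\int|f'|^2$.
\end{lemma}

\begin{proof}
Norms are in $L^2(\R)$. Put
\[
v_j(t)=2^{-j}\bigl(f(t)-f(t-2^j)\bigr),\qquad \Delta_j(t)=\tfrac12\bigl(v_j(t)-v_j(t-2^j)\bigr).
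\]
Since $v_{j+1}(t)=\frac12(v_j(t)+v_j(t-2^j))$, the parallelogram law gives $\|\Delta_j\|^2=\|v_j\|^2-\|v_{j+1}\|^2$. Also $\|v_j\|\le\|f'\|$, so $\sum_j\|\Delta_j\|^2\le\|f'\|^2$.

At the midpoint of $[t-2^{i+1},t]$, the distance from $f$ to its chord is $2^i|\Delta_i(t)|$. Repeated bisection therefore gives
\[
\beta_j(t)\le\sum_{k\ge0}2^{-k-1}\max_{0\le m<2^k}|\Delta_{j-k-1}(t-m2^{j-k})|.
\]
Hence $\|\beta_j\|\le\sum_k2^{-k/2-1}\|\Delta_{j-k-1}\|$. As $\sum_k2^{-k/2-1}<2$, the triangle inequality in $\ell^2$ completes the proof.
\end{proof}

Next we describe a maneuver that locates a uniformly moving target. Let $\phi:[0,\frac14]\to\R^d$ be piecewise linear, with values $0,0,e_1,0,e_2,0$ at the times $0,\frac1{20},\ldots,\frac5{20}$. Let $\mathcal A_R$ be the set of affine maps $h:[0,1]\to\R^d$ with $\|h\|_\infty\le R$.

\begin{lemma}\label{lem:probe}
For each $R\ge1$ there are $\gamma\in(0,\frac14)$, finitely many disjoint intervals $I_i\subset[0,\frac14]$ of length $\gamma$, and unit vectors $n_i$, with the following property. If $h,g\in\mathcal A_R$ and $\|h-g\|_\infty\ge\frac14$, then for some $i$,
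\[
\langle n_i,h-\phi\rangle>\gamma\quad\text{and}\quad\langle n_i,g-\phi\rangle<-\gamma\quad\text{throughout }I_i.
\]
\end{lemma}

\begin{proof}
Suppose $h-\phi$ and $g-\phi$ are linearly dependent at all times. In terms of the exterior product, this says $h\wedge g+\phi\wedge(h-g)=0$. The polynomial $h\wedge g$ then vanishes on $[0,\frac1{20}]$, and hence identically. The two excursions of $\phi$ now show that $e_1\wedge(h-g)$ and $e_2\wedge(h-g)$ vanish identically, so $h=g$.

Thus for $h\ne g$ there are a time $\tau$ and a unit vector $n$ with $\langle n,h(\tau)-\phi(\tau)\rangle>0>\langle n,g(\tau)-\phi(\tau)\rangle$. These inequalities hold with a positive margin in a neighborhood of $(h,g)$. The pairs with $\|h-g\|_\infty\ge\frac14$ form a compact set, so finitely many $(\tau,n)$ suffice, with a common margin. All the functions involved are uniformly Lipschitz, so we may replace these times by short disjoint intervals near them.
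\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
There are two cases. In Case A, $w<1$ and $a(\rho)\sqrt{\log\rho}\to\infty$, and the Searcher will escort the Hider. In Case B, $w$ is arbitrary and $a(\rho)\to\infty$, and she will wait in ambush.

Let $J=\lfloor\log_2L\rfloor$ and $j_0=\lceil\sqrt J\rceil$. In Case B, put $u=1/20$ and $R=1+20w$. In Case A, put $R=1$ and $u=\min\{\sqrt{a_*},J^{1/4}\}/\sqrt J$, where $a_*$ is the infimum of $a(\rho)\sqrt{\log\rho}$ over $\rho\ge2^{j_0}/\sqrt J$. In this case $a_*\to\infty$ and $u\to0$. Take $\gamma$ from Lemma~\ref{lem:probe} and write $r_j=u2^j$. In both cases,
\begin{equation}\label{eq:u}
u^{-2}=o(J)\qquad\text{and}\qquad\min_{j_0\le j\le J}2^j\eps((R+2)r_j)^2\to\infty .
\end{equation}
Indeed, the quantity being minimized equals $a((R+2)r_j)/((R+2)u)$, which in Case A is at least $ca_*/(u\sqrt J)\ge c\sqrt{a_*}$.

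We describe an \emph{attempt} that lasts for time $O(L)$ and succeeds with probability at least $e^{-o(J)}=L^{-o(1)}$, uniformly over the Hider's trajectory and the Searcher's starting point. Repeating it proves the bound.

Reset the clock to $0$. The Searcher picks a meeting time $t^*$ uniformly from $[3dL,(3d+1)L]$. Let $\beta_j=\beta_j(t^*)$ for the path $H$. We apply Lemma~\ref{lem:flat} to $H$, held constant outside $[0,(3d+1)L]$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:beta}
\sum_{j\le J}\beta_j^2\le C.
\end{equation}
Fix such a $t^*$. Call $j$ \emph{smooth} if $\beta_j\le\gamma u$, and \emph{rough} otherwise. At most $Cu^{-2}$ indices $j\le J$ are rough.

The attempt has stages $j=J,J-1,\ldots,j_0+1$. In stage $j$ we use the local time $\tau$ given by $t=t^*-(1-\tau)2^j$, and the stage occupies $0\le\tau\le\frac12$. At its start the Searcher holds estimates $P_j,F_j\in Q$ of the Hider's present and final positions. Her reference path is $\ell_j(\tau)=(1-\tau)P_j+\tau F_j$ in Case A, and $\ell_j(\tau)=F_j$ in Case B. We say she is \emph{on track} if she is at $\ell_j(0)$ and
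\[
|P_j-H(t^*-2^j)|\le r_j,\qquad|F_j-H(t^*)|\le r_j.
\]
She picks $P_J$ and $F_J$ independently and uniformly in $Q$, and goes to $\ell_J(0)$. So she starts on track with probability at least $cu^{2d}$.

In each stage she \emph{guesses} with probability $\omega=u^{-2}/J=o(1)$, and otherwise \emph{probes}. New estimates are projected onto $Q$, which cannot increase their errors. If an instruction would require a speed above $1$, she abandons the attempt. Suppose she is on track at the start of stage $j$.

\emph{Guessing.} She draws $k,k'\in\Z^d$ independently, with probabilities proportional to $e^{-|k|}$ and $e^{-|k'|}$. She sets
\[
P_{j-1}=\tfrac12(P_j+F_j)+kr_j/\sqrt d,\qquad F_{j-1}=F_j+k'r_j/\sqrt d,
\]
and goes to $\ell_{j-1}(0)$. The point $H(t^*-2^{j-1})$ is within $r_j+2^j\beta_j$ of $\frac12(P_j+F_j)$. So some choice with $|k|+|k'|\le C(1+\beta_j/u)$ makes both errors at most $r_{j-1}$. With that choice she must travel at most $(w+3u)2^{j-1}$ in Case A and $3u2^{j-1}$ in Case B, which is feasible. If $j$ is rough, guessing therefore keeps her on track with probability at least $\exp(-C\beta_j^2/u^2)$.

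\emph{Probing.} For $0\le\tau\le\frac14$ she follows $\ell_j(\tau)+r_j\phi(\tau)$. Her speed is at most $w+22u<1$ in Case A and $20u=1$ in Case B. If necessary she reflects the first two coordinates of $\phi$ and of the $n_i$, so that each excursion points from $\ell_j(0)$ towards the corresponding central hyperplane of $Q$. She then stays in $Q$, since $r_j\le L/4$ and $\ell_j$ moves by at most $L/4$.

During $I_i$ she asks $n_i$ at every opportunity and takes a majority vote. Call $g\in\mathcal A_R$ \emph{consistent} if vote $i$ is positive whenever $\langle n_i,g-\phi\rangle>\gamma$ throughout $I_i$, and negative whenever $\langle n_i,g-\phi\rangle<-\gamma$ throughout $I_i$. She picks a consistent $g$, abandoning the attempt if there is none. She sets
\[
P_{j-1}=\ell_j(\tfrac12)+r_jg(\tfrac12),\qquad F_{j-1}=\ell_j(1)+r_jg(1),
\]
and goes to $\ell_{j-1}(0)$ during $\frac14\le\tau\le\frac12$. The distance is at most $(w+6u)2^{j-2}$ in Case A.

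Suppose $j$ is smooth. Let $y(\tau)=(H(t)-\ell_j(\tau))/r_j$, and let $h$ be its chord on $[0,1]$. Then $h\in\mathcal A_R$ and $\|y-h\|_\infty\le\gamma$. So in each interval relevant to the consistency of $h$, all the correct answers have the required sign. The players are within $(R+2)r_j$ of each other, and each interval contains at least $\gamma2^j-1$ signals. By Hoeffding's inequality and~\eqref{eq:u}, $h$ is consistent with probability $1-o(1)$, uniformly in $j$. In that event Lemma~\ref{lem:probe} gives $\|g-h\|_\infty<\frac14$, so both new errors are at most $(\frac14+\gamma)r_j\le r_{j-1}$. In Case B the last move then has length at most $2r_j\le2^{j-2}$. So in both cases she remains on track.

\emph{Capture.} At time $t^*-2^{j_0}$ she picks a uniform point within $r_{j_0}+1$ of $F_{j_0}$, and goes to its projection onto $Q$. If she is on track, this point is within $1$ of $H(t^*)$ with probability at least $(r_{j_0}+1)^{-d}$. In that event she reaches it by time $t^*$, since the distance is at most $(w+u)2^{j_0}+1$ in Case A and $r_{j_0}+1$ in Case B.

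Now consider the event that she guesses at exactly the rough stages and stays on track throughout. By~\eqref{eq:beta}, the attempt succeeds with probability at least
\[
cu^{2d}\,(1-o(1))^J\,\omega^{Cu^{-2}}\,e^{-Cu^{-2}}\,(r_{j_0}+1)^{-d}.
\]
Since $u^{-2}=\omega J$ and $\omega\log(1/\omega)\to0$, this is $e^{-o(J)}$.
\end{proof}

\subsection{Replacing signals by noise, and the fast Hider}\label{sec:fast}

For lower bounds, we let play continue after capture without telling the Searcher. We define the Hider's trajectory for all real times, and put $X(t)=O$ for $t\le0$. None of this affects $T$. The Hider's \emph{exposure} during an interval $(\sigma,t]$ is
\[
\Gamma=\sum_{\sigma<k\le t}\eps(|X(k)-H(k)|)^2,
\]
where the sum is over signal times.

\begin{lemma}\label{lem:switch}
Fix the Hider's trajectory, a pure Searcher strategy and the signals up to time $\sigma$. Let $\Pr$ be the law of the signals in $(\sigma,t]$, and let $\Pr_0$ be the law under which they are fair coin tosses. If $0<2\delta\le\lambda$, then every event $E$ determined by these signals satisfies
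\[
\Pr(E)\le e^\lambda\,{\Pr}_0(E)+e^\lambda\,{\Pr}_0(\Gamma>\delta)+e^{-\lambda^2/(8\delta)}.
\]
\end{lemma}

\begin{proof}
The number $\eps_k=\eps(|X(k)-H(k)|)$ is determined before signal $k$ arrives. The conditional likelihood ratio of that signal is $1+z_k$, where $|z_k|\le\eps_k$. The conditional mean of $z_k$ is $0$ under $\Pr_0$, so under $\Pr$ it is at most $\eps_k^2$.

Stop just before the first signal that would take the exposure above $\delta$, or at time $t$ if there is none. The event $E\cup\{\Gamma>\delta\}$ is determined at this stopping time, and the likelihood ratio $Z$ up to it satisfies $\log Z\le\sum z_k$. By Hoeffding's lemma, $\exp(x\sum(z_k-\eps_k^2)-\frac12x^2\sum\eps_k^2)$ is a supermartingale under $\Pr$ for each $x>0$. Taking $x=(\lambda-\delta)/\delta$ gives
\[
\Pr(Z>e^\lambda)\le e^{-(\lambda-\delta)^2/(2\delta)}\le e^{-\lambda^2/(8\delta)}.
\]
On the event $Z\le e^\lambda$, probabilities under $\Pr$ are at most $e^\lambda$ times those under $\Pr_0$.
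\end{proof}

This is the only place where the form of the signal enters the lower bounds. They therefore hold for any sensor whose readings have a density in $[1-\eps(\rho),1+\eps(\rho)]$ with respect to a fixed background law.

We also need a random path whose position is exactly uniform at each time. Let $\psi$ have period $4$, with $\psi(y)=|y|-1$ on $[-2,2]$, and apply it to vectors coordinatewise. Take independent uniform $U_k\in(\R/4\Z)^d$ for $k\in\Z$, and let $Y_k\in[0,4)^d$ represent $U_{k+1}-U_k$. The \emph{billiard process with time unit $t_0$} is
\[
\xi((k+\tau)t_0)=\psi(U_k+\tau Y_k),\qquad0\le\tau<1.
\]
It is continuous and has speed at most $4\sqrt d/t_0$. Since $U_k$ and $Y_k$ are independent, $\xi(t)$ is uniform on $[-1,1]^d$. It is also independent of the path up to time $t-2t_0$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(ii)]
Let $\nu=(w-1)/5$. The Hider's position is the sum of two terms. The first runs at speed $1+4\nu$ around a circle of radius $L/2$ about $O$. The second is $(L/2)\xi(t)$, where $\xi$ is the billiard process with time unit $t_0=2\sqrt dL/\nu$. This term has speed at most $\nu$, so the strategy is admissible.

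During an interval of length $cL$, the velocity of the first term changes by at most $\nu$. So some component of $H-X$ increases at rate at least $2\nu$, whatever the Searcher does. The exposure during this interval is at most $2\sum_{0\le k\le cL}\eps(2\nu k)^2$, which is $o(\log L)$ because $a(\rho)\to0$. Hence the exposure during any interval of length $2t_0$ is at most some $\delta=o(\log L)$.

Fix $\eta>0$, apply Lemma~\ref{lem:switch} with $\sigma=t-2t_0$ and $\lambda=\eta\log L$, and average. When the signals after $\sigma$ are coin tosses, $X(t)$ is independent of $\xi(t)$. Therefore
\[
\Pr(|X(t)-H(t)|\le2+w)\le CL^{\eta-d}+e^{-\lambda^2/(8\delta)}\le CL^{\eta-d}.
\]
The players are within $2+w$ at time $\lfloor T\rfloor$, so $\Pr(T\le t)\le C(t+1)L^{\eta-d}$. Thus $V\ge cL^{d-\eta}$ for every $\eta>0$.
\end{proof}

\subsection{Layered Hider strategies}

A slow Hider cannot limit his exposure by running past the Searcher. He will use a separate layer of randomness for each time scale.

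Fix time units $1\le t_0<\cdots<t_J$ and independent variables $U_{j,k}$, for $0\le j\le J$ and $k\in\Z$. We call $U_{j,k}$ and $U_{j,k+1}$ the \emph{active} variables of layer $j$ during $[kt_j,(k+1)t_j)$.

\begin{definition}\label{def:layer}
A \emph{layered strategy} is a $\min\{1,w\}$-Lipschitz random path $H$ in $Q$, with $H(t)$ determined by the variables active at $t$, together with random sets
\[
H(t)\in K_0(t)\subset K_1(t)\subset\cdots\subset K_J(t),
\]
called \emph{cells}, and constants $v_j,g_j$, such that the following hold.
\begin{enumerate}
\item[(i)] The cell $K_j(t)$ is determined by the layers above $j$. It has volume $v_j$ and diameter at most $t_j$.
\item[(ii)] For $j\ge1$, given all the variables except the two of layer $j$ active at $t$, any given point lies in $K_{j-1}(t)$ with probability at most $g_j$.
\end{enumerate}
\end{definition}

Let $q_j$ be the supremum of $\Pr(X(t)+z\in K_j(t))$ over all Searcher strategies, times $t$ and vectors $z\in\R^d$. If the cells of layer $i$ have diameter at most $s$, then
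\begin{equation}\label{eq:ball}
\Pr(|X(t)+z-H(t)|\le5s)\le Cs^dq_i/v_i.
\end{equation}
Indeed, on this event the set of $y$ with $|y|\le6s$ and $X(t)+z+y\in K_i(t)$ has volume $v_i$, so~\eqref{eq:ball} follows by integrating over $y$.

Let $\F_\sigma$ be generated by the variables active at or before time $\sigma$, together with all the randomness that is not the Hider's. The latter consists of the Searcher's coins and independent uniform variables used to produce the signals. The variables of layer $j$ that are active at $t$ are independent of $\F_{t-2t_j}$.

The next proposition gives a recursion for $q_j$. Its last term accounts for the Searcher passing close to the Hider, where the signals are stronger.

\begin{proposition}\label{prop:rec}
Let $1\le j\le J$, $0<s\le t_j$ and $0<2\delta\le\lambda\le1$. Suppose the cells of layer $i$ have diameter at most $s$. Suppose also that for every $\sigma$ and every $\F_\sigma$-measurable path $x$,
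\begin{equation}\label{eq:hyp}
\Pr\Bigl(\sum_{\sigma<k\le\sigma+2t_j}\eps\bigl(\max\{|x(k)-H(k)|,s\}\bigr)^2>\delta\Bigm|\F_\sigma\Bigr)\le\zeta .
\end{equation}
Then, with $C$ depending only on $d$,
\begin{equation}\label{eq:rec}
q_{j-1}\le\Bigl(e^\lambda g_j+C\frac{t_j^d}{v_j}\bigl(\zeta+e^{-\lambda^2/(8\delta)}\bigr)\Bigr)q_j+C\frac{t_js^{d-1}}{v_i}\,q_i .
\end{equation}
The last term may be omitted if $\eps$ is constant on $[0,s]$.
\end{proposition}

\begin{proof}
Fix a Searcher strategy, a time $t$ and a vector $z$, and put $\sigma=t-2t_j$. Let $\tilde X$ be the path of the strategy that behaves in the same way, except that it replaces all signals after time $\sigma$ by its own coin tosses. This is itself a Searcher strategy, and the whole path $\tilde X$ is $\F_\sigma$-measurable. Let $\tilde\Gamma$ be the exposure during $(\sigma,t]$ along $\tilde X$.

Let $E$ be the event $X(t)+z\in K_{j-1}(t)$, and let $\tilde E$ be the same event for $\tilde X$. Both players have speed at most $1$, so $E$ is contained in the event
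\[
N=\{|X(\sigma)+z-H(\sigma)|\le5t_j\}\in\F_\sigma.
\]
Apply Lemma~\ref{lem:switch} conditionally on the Hider's variables, the Searcher's original coins and the signals up to $\sigma$. Integrating over $N$ gives
\[
\Pr(E)\le e^\lambda\Pr(\tilde E)+e^\lambda\Pr(N\cap\{\tilde\Gamma>\delta\})+e^{-\lambda^2/(8\delta)}\Pr(N).
\]
By~\eqref{eq:ball}, $\Pr(N)\le Ct_j^dq_j/v_j$.

Neither $\tilde X(t)$ nor $K_j(t)$ depends on the two variables of layer $j$ active at $t$. Since $K_{j-1}(t)\subset K_j(t)$, Definition~\ref{def:layer}(ii) gives
\[
\Pr(\tilde E)\le g_j\Pr(\tilde X(t)+z\in K_j(t))\le g_jq_j.
\]

Finally, $\tilde\Gamma$ is at most the sum in~\eqref{eq:hyp}, with $x=\tilde X$, unless $\tilde X$ comes within $s$ of $H$ during $(\sigma,t]$. This exception is not needed if $\eps$ is constant on $[0,s]$. If it occurs, the two paths are within $3s$ at one of the at most $3t_j/s$ times $\sigma,\sigma+s,\sigma+2s,\ldots$ in $[\sigma,t]$. Applying~\eqref{eq:ball} to $\tilde X$ at these times, we obtain
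\[
\Pr(N\cap\{\tilde\Gamma>\delta\})\le\zeta\Pr(N)+Ct_js^{d-1}q_i/v_i.
\]
These estimates together prove~\eqref{eq:rec}.
\end{proof}

We will apply the proposition after \emph{truncating} the signal at some $r\ge1$, that is, replacing $\eps(\rho)$ by $\eps(\max\{\rho,r\})$. This does not change the play until the players first come within $r$ of each other. So if, in the truncated game, $\Pr(|X(t)-H(t)|\le5r)\le q$ for all strategies and times, then in the original game $\Pr(T\le t)\le(t+1)q$. Hence
\begin{equation}\label{eq:finish}
V\ge\frac1{4q}-1.
\end{equation}

\subsection{The slow Hider's strategy}\label{sec:slow}

If the Hider simply added $J$ independent motions, his speed limit would allow each of them a speed of order only $1/J$. To reach order $1/\sqrt J$, he makes each layer swerve at right angles to a heading determined by the layers above it.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(i)]
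The proof applies to every $w>0$. Fix a large integer $M$ and a small $\eta>0$. Put $J=\lfloor\log_ML\rfloor$, $t_j=M^j$ and $u=J^{-1/2}$. Constants in the first two steps do not depend on $M$ or $\eta$.

\emph{Step 1: the trajectory.} Let the $U_{j,k}$ be uniform on $[-1,1]^d$, and let
\[
\xi_j((k+\tau)t_j)=U_{j,k}+(3\tau^2-2\tau^3)(U_{j,k+1}-U_{j,k}),\qquad0\le\tau<1.
\]
Let $y_j(t)$ be the projection of $ut_j\xi_j'(t)$ onto $e_1^\perp$. Then $y_j$ is Lipschitz, with $|y_j|\le Cu$ and $|y_j'|\le Cu/t_j$. For $y\perp e_1$, let $\Omega(y)=ye_1^{\mathsf T}-e_1y^{\mathsf T}$. This matrix is skew-symmetric, and $\Omega(y)e_1=y$. Define rotations $\Theta_j(t)$ by
\[
\Theta_J=I,\qquad\Theta_{j-1}=\Theta_j\exp\Omega(y_j)\quad(0\le j\le J).
\]
With $A=\operatorname{diag}(u^2,u,\ldots,u)$ and a small constant $c_0$, the Hider's trajectory is
\[
H=\sum_{j=0}^JD_j,\qquad D_j=c_0t_j\,\Theta_jA\,\xi_j.
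\]
We have $|H|\le Cc_0uL$, so he stays in $Q$.

To bound his speed, note that $\|\Theta_j'\|\le C\sum_{i>j}|y_i'|\le Cu/t_j$, that $|A\xi_j|\le Cu$, and that $t_jA\xi_j'=y_j+O(u^2)$. Also $\exp(\Omega(y_j))e_1=e_1+y_j+O(u^2)$. So, almost everywhere,
\[
D_j'/c_0=\Theta_jy_j+O(u^2)=\Theta_{j-1}e_1-\Theta_je_1+O(u^2).
\]
The sum over $j$ telescopes, giving $|H'|\le c_0(2+C(J+1)u^2)\le Cc_0$. We choose $c_0$ so that this is at most $\min\{1,w\}$.

\emph{Step 2: the cells.} Let $B_j=c_0t_j\Theta_jA[-1,1]^d$, so that $D_j\in B_j$, and put
\[
K_j=\sum_{i>j}D_i+2B_j .
\]
This cell depends only on the layers above $j$. Its diameter is at most $t_j$, and its volume is $v_j=(4c_0t_j)^du^{d+1}$. The matrix
\[
A^{-1}\Omega(y_j)A=u\,y_je_1^{\mathsf T}-u^{-1}e_1y_j^{\mathsf T}
\]
is bounded, and hence so is its exponential $A^{-1}\exp(\Omega(y_j))A$. It follows that $B_{j-1}\subset(C/M)B_j\subset\frac12B_j$ for large $M$. Thus $H\in K_0$ and $K_{j-1}\subset K_j$.

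Fix $t$, and let $\Delta=U_{j,k+1}-U_{j,k}$ be the difference of the active variables of layer $j$. The map from these two variables to $(\xi_j(t),\Delta)$ preserves volume. So this pair has density at most $4^{-d}$, and $\Delta$ lies in a cube of volume $4^d$. For any measurable family of sets $S(\Delta)$, we conclude that
\begin{equation}\label{eq:density}
\Pr(\xi_j(t)\in S(\Delta))\le\sup_\Delta\operatorname{vol}\bigl(S(\Delta)\cap[-1,1]^d\bigr).
\end{equation}

Now condition on all the other variables. This fixes $\Theta_j(t)$ and $D_i(t)$ for $i>j$. The box $B_{j-1}(t)$ and the vectors $D_i(t)$ for $i<j$ become functions of $\Delta$ alone. A given point lies in $K_{j-1}(t)$ exactly when $\xi_j(t)$ lies in a set $S(\Delta)$ of volume $v_{j-1}/((c_0t_j)^du^{d+1})=(4/M)^d$. So the strategy is layered, with $g_j=(4/M)^d$.

Similarly, the condition $|H(t)-x|\le\rho$ confines the second coordinate of $\xi_j(t)$ to an interval of length $2\rho/(c_0ut_j)$, depending on $\Delta$. So for any $\F_\tau$-measurable point $x$, inequality~\eqref{eq:density} gives
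\begin{equation}\label{eq:small}
\Pr(|H(t)-x|\le\rho\mid\F_\tau)\le\frac{C\rho}{ut_j}\qquad\text{whenever }t-\tau\ge2t_j .
\end{equation}

\emph{Step 3: the exposure.} Let $j_0=\lceil\eta J\rceil$ and $m=\lceil(d+2)\log_2(1/u)\rceil$, and truncate the signal at $r=t_{j_0}$. We have $\log r\asymp J$ and $m\asymp\log J$. By the hypothesis on $a$, there is a positive $\kappa=o(m^{-4})$ such that
\[
\eps(\rho)^2\le\kappa u/\rho\qquad\text{for all }\rho\ge r.
\]
For $j_0<j\le J$, take $i=\max\{j-m,j_0\}$ and $s=t_i$. We verify~\eqref{eq:hyp}.

Let $f_k=\kappa u/\max\{|x(k)-H(k)|,s\}$ for integers $k\in(\sigma,\sigma+2t_j]$, and let $\tau$ be one of these integers. The terms with $0\le k-\tau<2s$ sum to at most $3\kappa$. Each later term has $2t_l\le k-\tau<2t_{l+1}$ for some $l$ with $i\le l<j$. By~\eqref{eq:small},
\begin{align*}
\E(f_k\mid\F_\tau)&=\kappa u\int_s^\infty\Pr(|x(k)-H(k)|\le\rho\mid\F_\tau)\,\frac{d\rho}{\rho^2}\\
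&\le\kappa u\Bigl(\frac{C}{ut_l}\log\frac{t_l}{s}+\frac1{t_l}\Bigr)\le\frac{C\kappa m}{t_l}.
\end{align*}
There are at most $2Mt_l$ terms for each $l$, and at most $m$ values of $l$. Hence
\[
\E\Bigl(\sum_{k\ge\tau}f_k\Bigm|\F_\tau\Bigr)\le\delta_0,\qquad\text{where }\delta_0=C\kappa m^2=o(m^{-2}).
\]

We now use the moment argument of Khas'minskii (1959). We have $(\sum f_k)^n\le n!\sum_{k_1\le\cdots\le k_n}f_{k_1}\cdots f_{k_n}$, and $f_k$ is $\F_k$-measurable. Summing over $k_n,k_{n-1},\ldots$ in turn gives $\E((\sum f_k)^n\mid\F_\sigma)\le n!\,\delta_0^n$. Therefore $\E(\exp(\sum f_k/(2\delta_0))\mid\F_\sigma)\le2$. So~\eqref{eq:hyp} holds with $\delta=\sqrt{\delta_0}/2$ and $\zeta=2\exp(-1/(4\sqrt{\delta_0}))$. Taking $\lambda=1$, we get
\[
\zeta+e^{-\lambda^2/(8\delta)}=3\exp\bigl(-1/(4\sqrt{\delta_0})\bigr).
\]
This is eventually smaller than any fixed power of $u$, because $m\sqrt{\delta_0}\to0$.

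\emph{Step 4: the recursion.} Let $\theta=4(4/M)^d$. Since $d\ge2$, we may assume that $M\theta\le1/2$. Put $x_j=q_j\theta^{j-J}$, and let $x^*$ be the maximum of $x_j$ over $j_0\le j\le J$. For $j_0<j\le J$, Proposition~\ref{prop:rec} gives
\[
x_{j-1}\le\bigl(e/4+o(1)\bigr)x_j+Cu^{-(d+1)}(M\theta)^mx_{j-m},
\]
where the last term is absent if $j-m\le j_0$. By the choice of $m$, its coefficient is $O(u)$. Thus $x_{j-1}\le0.9\,x^*$ for all these $j$. The maximum must therefore be attained at $J$, so $x^*=q_J\le1$ and $q_{j_0}\le\theta^{J-j_0}$.

By~\eqref{eq:ball}, we may apply~\eqref{eq:finish} with $q=Cu^{-(d+1)}\theta^{J-j_0}$. This gives
\[
V\ge L^{(1-\eta)(d-(d+1)\log_M4)-o(1)}.
\]
Since $M$ can be arbitrarily large and $\eta$ arbitrarily small, the proof of Theorem~\ref{thm:main} is complete.
\end{proof}

\section{Application of the Recursion to Power Laws}

If the signal is below the threshold by a power of $\rho$, the same recursion removes the $o(1)$ from the exponent.

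\begin{theorem}\label{thm:useless}
If $w>0$ and $\eps(\rho)=O(\rho^{-\alpha})$ for some $\alpha>1/2$, then $V\asymp L^d$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:trivial}. For the lower bound, choose $\eta>0$ so small that
\begin{equation}\label{eq:eta}
1+\eta-2\alpha(1-\eta)^5<-3\eta,\qquad1+\eta+(d-1)(1-\eta)^5-d(1-\eta)\le-\eta.
\end{equation}
This is possible because $2\alpha>1$, and because the left side of the second inequality is $(6-4d)\eta+O(\eta^2)$.

Let $\rho_*$ be a large constant. Put $\rho_J=L/2$ and $\rho_{j-1}=\rho_j^{1-\eta}$, where $J$ is as large as possible subject to $\rho_0\ge\rho_*$. Then $\rho_0$ is bounded independently of $L$. By increasing $\rho_*$, we can make $\sum_j\rho_j^{-\eta}$ as small as we wish, uniformly in $L$.

Let $\xi_j$ be independent billiard processes with time units $t_j=\rho_j^{1+\eta}$. Put $b_j=\rho_0+\cdots+\rho_j$, so that $b_j\le(1+2\rho_j^{-\eta})\rho_j$, and define
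\[
H=\sum_{j=0}^J\rho_j\xi_j,\qquad K_j=\sum_{i>j}\rho_i\xi_i+[-b_j,b_j]^d .
\]
The speed of $H$ is at most $4\sqrt d\sum_j\rho_j^{-\eta}$. For large $\rho_*$ this is a layered strategy, with $v_j=(2b_j)^d$ and $g_j=(b_{j-1}/\rho_j)^d$. Truncate the signal at $r=\operatorname{diam}K_0$.

For $1\le j\le J$, take $i=\max\{j-5,0\}$ and $s=\operatorname{diam}K_i\ge\rho_j^{(1-\eta)^5}$. The sum in~\eqref{eq:hyp} is at most $Ct_js^{-2\alpha}$. By~\eqref{eq:eta}, this is at most $\delta=\rho_j^{-3\eta}$ when $\rho_*$ is large. So we may apply Proposition~\ref{prop:rec} with $\zeta=0$ and $\lambda=\rho_j^{-\eta}$. In terms of $x_j=q_j/v_j$, it gives
\[
x_{j-1}\le\Bigl(e^\lambda(b_j/\rho_j)^d+C\rho_j^{2\eta d}e^{-\rho_j^\eta/8}\Bigr)x_j+C\,\frac{t_j\rho_{j-5}^{d-1}}{\rho_{j-1}^d}\,x_{j-5},
\]
where the last term is absent if $j\le5$.

Let $x^*=\max_jx_j$. By the second inequality in~\eqref{eq:eta}, we have $x_{j-1}\le x_j+C\rho_j^{-\eta}x^*$, with $C$ independent of $\rho_*$. Summing gives $x^*\le x_J+x^*/2$ when $\rho_*$ is large. Hence $x_0\le2x_J\le2L^{-d}$. Now~\eqref{eq:ball} and~\eqref{eq:finish} give $V\ge cL^d$.
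\end{proof}

\section{The Immobile Hider}\label{sec:immobile}

We finish with the immobile Hider, which completes Table~\ref{tab}. When $\alpha=d/2$, every scale of distance supplies a comparable amount of information, and the Searcher gains by combining the scales.

\begin{theorem}\label{thm:immobile}
Let $w=0$ and $\eps(\rho)\asymp(1+\rho)^{-\alpha}$, where $\alpha\ge0$. Then
\[
V\asymp\begin{cases}
L&\text{if }\alpha\le1/2,\\
L^{2\alpha}&\text{if }1/2<\alpha<d/2,\\
L^d/\log L&\text{if }\alpha=d/2,\\
L^d&\text{if }\alpha>d/2.
\end{cases}
\]
\end{theorem}

\begin{proof}
For the lower bound, the Hider picks a uniform point of $Q$. Let $W$ be the integral of $\eps(|x|)^2$ over $|x|\le2\sqrt dL$. It has order $L^{d-2\alpha}$, $\log L$ or $1$ according as $\alpha$ is less than, equal to or greater than $d/2$. If all signals are replaced by coin tosses, the Searcher's path is independent of the Hider. The probability of capture by time $t$ is then at most $C(t+1)/L^d$, and the expected exposure is at most $tW/L^d$. Lemma~\ref{lem:switch}, with $\sigma=0$, $\lambda=1$ and $\delta=1/16$, and Markov's inequality give
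\[
\Pr(T\le t)\le C(t+1)W/L^d+e^{-2}.
\]
Together with $V\ge L-1$, this proves all four lower bounds.

For $\alpha>d/2$ the upper bound is Lemma~\ref{lem:trivial}. In the other cases we give an attempt of the required expected duration that succeeds with probability at least $1/2$. The Searcher repeats it until she succeeds.

Suppose $\alpha<d/2$. At stage $k=0,1,\ldots$ she holds a closed cube of side $s=2^{1-k}L$, starting with $Q$. She goes to its center and asks each coordinate vector $\lceil C(k+1)(1+s)^{2\alpha}\rceil$ times. She keeps the subcube of side $s/2$ indicated by the majority votes. She stops when the diameter is at most $1$, and goes to the center of the last cube. For large $C$, Hoeffding's inequality shows that she loses the Hider at stage $k$ with probability at most $4^{-(k+1)}$. The total time is $O(L+L^{2\alpha})$.

Now suppose $\alpha=d/2$. Put $s_0=2L$ and $s_{k+1}=s_k/\lfloor\sqrt{s_k}\rfloor$, and use the nested partitions of $Q$ into cubes of side $s_k$. Let $n=\lceil\log_4\log L\rceil$. For $k\le n$ we have $\log s_k\ge2^{-k}\log L\ge\frac12\sqrt{\log L}$.

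At stage $k<n$ the Searcher holds a family of surviving cubes of side $s_k$, starting with $Q$. In each of them she visits the center $x$ of every subcube of side $s_{k+1}$. There she asks $e_1$ a total of $m_k=\lceil\theta_ks_{k+1}^d\rceil$ times, where $\theta_k=\Lambda(k+1)/\log s_k$ and $\Lambda$ is a large constant. Let $Z_x$ be the sum of these signals. The subcube with center $y$ receives the score
\[
\sum_x|x-y|^{-d/2}\sgn(y_1-x_1)\,Z_x,
\]
where $x$ ranges over the centers in the same parent cube with $x_1\ne y_1$. The squared coefficients of the individual signals in this score sum to
\[
v_y=m_k\sum_x|x-y|^{-d}\asymp\theta_k\log s_k=\Lambda(k+1).
\]

If the Hider is in the subcube with center $y$, then the correct answer at $x$ is $\sgn(y_1-x_1)$, and the score has mean at least $c_1v_y$ for a constant $c_1>0$ independent of $\Lambda$. If he is at distance at least $s_k$ from the parent cube, the mean has absolute value at most
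\[
Cm_ks_k^{-d/2}\sum_x|x-y|^{-d/2}\le C\theta_k=o(v_y).
\]
The subcube survives if its score is at least $c_1v_y/2$. For large $\Lambda$, Hoeffding's inequality bounds the probability of a wrong decision in either situation by $4^{-(k+1)}$. So a cube containing the Hider survives every stage with probability at least $2/3$. At the end the Searcher sweeps all the surviving cubes.

Let $\mu_k$ be the expected surviving volume at the start of stage $k$. The parent cubes within distance $s_k$ of the Hider have total volume at most $(4s_k)^d$, so $\mu_{k+1}\le\mu_k/4+(4s_k)^d$. Hence $\mu_k\le C4^{-k}L^d$. The expected time spent asking and sweeping is at most
\[
C\sum_{k<n}\theta_k\mu_k+C\mu_n\le\frac{CL^d}{\log L}\sum_{k\ge0}(k+1)2^{-k}+C4^{-n}L^d=O(L^d/\log L).
\]
The remaining time is spent traveling between centers. A tour of all the centers of cubes of side $s_k$ takes time $O(L^d/s_k^{d-1})$. Summed over $k\le n$, this is $o(L^d/\log L)$.
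\end{proof}

\section{Conclusion}

We have found when a fading directional signal helps in the search for a mobile Hider in a large cube. Above a threshold the search time is essentially the diameter, and below it the search time is essentially the volume. For a slow Hider, the threshold is set by the amount of swerving that a path of bounded speed can sustain on all time scales at once. Both players' strategies attain this geometric limit.

Some questions remain. Theorem~\ref{thm:main}(i) leaves a window of width $(\log\log\rho)^4$ in the signal strength, and we have not determined the value at either threshold. For equal speeds we know only that the transition lies between the two thresholds. It would also be interesting to find leading constants, as Gal did in the absence of signals, and to allow the Hider to receive noisy signals about the Searcher.

\section*{References}
\begingroup
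\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Alpern, S. (2021). The faulty GPS problem: shortest time paths in networks with unreliable directions. arXiv:2111.09093.

Alpern, S. and Gal, S. (2003). \emph{The Theory of Search Games and Rendezvous}. Kluwer.

Alpern, S. and Lidbetter, T. (2023). Search for an immobile hider on a binary tree with unreliable locational information. arXiv:2303.13378.

Arias-Castro, E., Cand\`es, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Annals of Statistics} 36.

Benjamini, I., Pemantle, R. and Peres, Y. (1998). Unpredictable paths and percolation. \emph{Annals of Probability} 26.

Boczkowski, L., Feige, U., Korman, A. and Rodeh, Y. (2021). Navigating in trees with permanently noisy advice. \emph{ACM Transactions on Algorithms} 17.

Dorronsoro, J. R. (1985). A characterization of potential spaces. \emph{Proceedings of the American Mathematical Society} 95.

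Gal, S. (1979). Search games with mobile and immobile hider. \emph{SIAM Journal on Control and Optimization} 17.

H\"aggstr\"om, O. and Mossel, E. (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. \emph{Annals of Probability} 26.

Haupt, J., Castro, R. M. and Nowak, R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. \emph{IEEE Transactions on Information Theory} 57.

Hein, A. M. and McKinley, S. A. (2013). Sensory information and encounter rates of interacting species. \emph{PLoS Computational Biology} 9.

Hoffman, C. (1998). Unpredictable nearest neighbor processes. \emph{Annals of Probability} 26.

Isaacs, R. (1965). \emph{Differential Games}. Wiley.

Jones, P. W. (1990). Rectifiable sets and the traveling salesman problem. \emph{Inventiones Mathematicae} 102.

Khas'minskii, R. Z. (1959). On positive solutions of the equation $\mathfrak{A}u+Vu=0$. \emph{Theory of Probability and its Applications} 4.

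Klein, K. and Suri, S. (2013). Trackability with imprecise localization. arXiv:1312.6573.

Lalley, S. and Robbins, H. (1988). Stochastic search in a convex region. \emph{Probability Theory and Related Fields} 77.

Loisy, A. and Eloy, C. (2021). Searching for a source without gradients: how good is infotaxis and how to beat it. arXiv:2112.10861.

Nardone, S. C. and Aidala, V. J. (1981). Observability criteria for bearings-only target motion analysis. \emph{IEEE Transactions on Aerospace and Electronic Systems} 17.

Nash, J. (1954). $C^1$ isometric imbeddings. \emph{Annals of Mathematics} 60.

Rote, G. (2003). Pursuit-evasion with imprecise target location. \emph{Proceedings of the 14th ACM-SIAM Symposium on Discrete Algorithms}.

Vander Hook, J. and Isler, V. (2014). Pursuit and evasion with uncertain bearing measurements. Technical Report 14-002, University of Minnesota.

Vergassola, M., Villermaux, E. and Shraiman, B. I. (2007). `Infotaxis' as a strategy for searching without gradients. \emph{Nature} 445.

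\endgroup

\end{document}
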